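\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{exam}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}_{m,n}}
\newcommand{\SOL}{\mathrm{SOL}}
\newcommand{\TCP}{\mathrm{TCP}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bo}{\mathbf{0}}

\title{On the solvability of copositive tensor complementarity problems:\\
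a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yu, Ling and He showed that the {\it tensor complementarity problem} (TCP) for a
copositive tensor with closed complementary cones is solvable whenever its constant
vector lies in the dual of the homogeneous solution cone, and that the solution set
is compact when this vector lies in the interior of the dual. We give a short proof
of this theorem. In the interior case, the solution set is a continuous image of the
intersection of $n+1$ explicit closed subsets of a simplex. One inequality shows
that these sets form a Knaster--Kuratowski--Mazurkiewicz covering, so existence and
compactness follow together, with no approximating problems and no limiting
argument. The boundary case follows by taking closures. The only result used without
proof is Brouwer's fixed point theorem.
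\end{abstract}

\section{Introduction}

Deciding whether a {\it complementarity problem} has a solution is one of the basic
tasks of mathematical programming, and copositivity is among the oldest hypotheses
used for it. The monographs \cite{CPS92,FP03} give an account of the linear and the
nonlinear theory.

The {\it tensor complementarity problem} (TCP) is the case in which the underlying
map is a homogeneous polynomial map plus a constant vector $\bq$. Early existence
results concerned classes, such as strictly copositive tensors \cite{CQW16} and
R-tensors \cite{SQ17}, for which the solution cone $S$ of the problem with $\bq=\bo$
is trivial. The main existence theorem of Yu, Ling and He \cite[Theorem~4.1]{YLH16}
treats copositive tensors, for which $S$ may be large. It gives a solution for every
$\bq$ in the dual cone $S^*$, provided that the complementary cones are closed, and
a compact solution set for $\bq\in\mathrm{int}(S^*)$. Their proof obtains the
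interior case by quoting a theorem of Gowda and Pang \cite[Theorem~2]{GP92} on
multivalued complementarity problems. Gowda \cite[Theorem~7.1 and
Corollary~7.3]{G17} relies on the same theorem.

Later work placed the interior case in wider settings. Gowda and Sossa \cite{GS19}
studied weakly homogeneous variational inequalities by degree theory. The simplest
complete proof known to us is that of Hieu \cite[Theorem~4.1]{H20}, written for
copositive polynomial maps on closed convex sets containing the origin; see
\cite{FL06,L08} for earlier uses of the same method. It has four steps, all of which
remain when it is specialized to the TCP. One solves a sequence of truncated
variational inequalities by the Hartman--Stampacchia theorem, bounds their solutions
by a normalization argument, passes to the limit, and finally bounds the solution
set by a second normalization argument. This suggests two questions: i) can a
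solution be found without approximating the problem? ii) can existence and
compactness be obtained from one argument?

In this paper, we answer both questions affirmatively. We add a homogenizing
variable and apply the Knaster--Kuratowski--Mazurkiewicz (KKM) lemma \cite{KKM29}
once, on a fixed simplex. Several ingredients are borrowed. Song and Qi \cite{SQ17},
following the linear theory, used a simplex with one additional variable to solve
TCPs with R-tensors, where $S=\{\bo\}$. Covering a simplex according to the signs of
the components of a map is standard in equilibrium theory \cite{B85}. The passage
from $\mathrm{int}(S^*)$ to $S^*$ is that of \cite{GP92,YLH16}, and we reprove it in
full. The step that we have not seen elsewhere is the choice of the set attached to
the additional variable. It includes the inequality $\bq^\top\bx\le0$, which
copositivity supplies at no cost, and which keeps the nonzero points of $S$ out of
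the intersection.

Section~\ref{model} fixes the notation, and Section~\ref{prelim} contains the
definitions and two short lemmas. The theorem is proved in Section~\ref{existence}.
Section~\ref{stability} derives the perturbation theorem
\cite[Theorem~4.2]{YLH16} from the same construction, and Section~\ref{concl}
concludes.

\section{The Model and Notation}\label{model}

Fix integers $m\ge2$ and $n\ge1$, and put $I_n:=\{1,\ldots,n\}$ and
$\be:=(1,\ldots,1)^\top\in\R^n$. Inequalities between vectors are componentwise. Let
$\T$ be the space of real tensors $\A=(a_{i_1\ldots i_m})$ of order $m$ and
dimension $n$, with the Frobenius norm $\|\cdot\|_F$. No symmetry is assumed. For
$\bx\in\R^n$, write
\[
(\A\bx^{m-1})_i:=\sum_{i_2,\ldots,i_m=1}^n a_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m},
\qquad \A\bx^m:=\bx^\top\A\bx^{m-1}.
\]
For $\bq\in\R^n$, the problem $\TCP(\bq,\A)$ asks for a vector $\bx$ with
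\[
\bx\ge\bo,\qquad \A\bx^{m-1}+\bq\ge\bo,\qquad \bx^\top(\A\bx^{m-1}+\bq)=0.
\]
Its solution set is $\SOL(\bq,\A)$. In \cite{YLH16} these are written
$\TCP(\R^n_+,\bq,\A)$ and $\SOL(\R^n_+,\bq,\A)$. The homogeneous solution cone and
its dual are
\[
S_\A:=\SOL(\bo,\A),\qquad
S_\A^*:=\{\bq\in\R^n\mid \bq^\top\bv\ge0\ \text{ for all }\bv\in S_\A\}.
\]
Finally, let $Q(\A):=\{\bq\in\R^n\mid\SOL(\bq,\A)\ne\emptyset\}$, and let
\[
\Delta:=\{(\bx,t)\in\R^n_+\times\R_+\mid \be^\top\bx+t=1\}
\]
be the standard simplex in $\R^{n+1}$.

\section{Definitions and Lemmas}\label{prelim}

This section collects the notions that appear in the theorem, together with two
known facts and their proofs.

\begin{definition}
A tensor $\A\in\T$ is {\it copositive} if $\A\bx^m\ge0$ for all $\bx\ge\bo$.
\end{definition}

\begin{definition}\label{cones}
For $\A\in\T$ and $\alpha\subseteq I_n$, the associated {\it complementary cone} is
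\[
T_\alpha(\A):=\{\by-\A\bx^{m-1}\mid \bx,\by\ge\bo,\ \
x_i=0\text{ for }i\notin\alpha,\ \ y_i=0\text{ for }i\in\alpha\}.
\]
\end{definition}

This is the cone
$\mathrm{Tpos}(\R^n_+,\mathcal C_\A(\alpha))
=\{\mathcal C_\A(\alpha)\bu^{m-1}\mid\bu\ge\bo\}$
of \cite[Definition~3.4]{YLH16}. Indeed, the tensor $\mathcal C_\A(\alpha)$ is
defined so that $\mathcal C_\A(\alpha)\bu^{m-1}=\by-\A\bx^{m-1}$, where
$(x_i,y_i)=(u_i,0)$ for $i\in\alpha$ and $(x_i,y_i)=(0,u_i^{m-1})$ for
$i\notin\alpha$.

\begin{lemma}[cf.\ \cite{CPS92,YLH16}]\label{union}
For every $\A\in\T$, we have $Q(\A)=\bigcup_{\alpha\subseteq I_n}T_\alpha(\A)$.
\end{lemma}

\begin{proof}
Two nonnegative vectors are orthogonal exactly when their supports are disjoint.
Hence both sides consist of the vectors $\by-\A\bx^{m-1}$ with $\bx,\by\ge\bo$ of
disjoint supports.
\end{proof}

Brouwer's theorem states that every continuous map of a simplex into itself has a
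fixed point. We use it in the following form, and recall the usual derivation.

\begin{lemma}[KKM \cite{KKM29}]\label{kkm}
Let $C_1,\ldots,C_{n+1}$ be closed subsets of $\Delta$. Suppose that for each
$\bz\in\Delta$ there is an index $i$ with $z_i>0$ and $\bz\in C_i$. Then
$C_1\cap\cdots\cap C_{n+1}\neq\emptyset$.
\end{lemma}

\begin{proof}
Each $C_i$ contains the $i$-th vertex, so $d_i(\bz):=\mathrm{dist}(\bz,C_i)$ is
finite and continuous. If the intersection were empty, then
$(d_1,\ldots,d_{n+1})/\sum_jd_j$ would map $\Delta$ continuously into itself. At a
fixed point $\bz$, every index with $z_i>0$ would have $d_i(\bz)>0$, contrary to the
hypothesis.
\end{proof}

\section{Existence of Solutions}\label{existence}

We begin with the closedness hypothesis of \cite{YLH16}. It will be used only for
vectors $\bq$ on the boundary of $S_\A^*$.

\begin{assum}\label{closed}
The cone $T_\alpha(\A)$ is closed for each nonempty $\alpha\subseteq I_n$.
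\end{assum}

For $\A\in\T$, $\bq\in\R^n$ and $(\bx,t)\in\Delta$, put
$\bw=\bw(\bx,t):=\A\bx^{m-1}+t^{m-1}\bq$. Define the closed sets
\begin{align*}
C_i&:=\{(\bx,t)\in\Delta\mid w_i\ge0\}\qquad(i\in I_n),\\
C_{n+1}&:=\{(\bx,t)\in\Delta\mid \bx^\top\bw\le0,\ \ \bq^\top\bx\le0\}.
\end{align*}
Since $\bx\ge\bo$ on $\Delta$, their intersection is the compact set
\[
Z=Z(\bq,\A):=\{(\bx,t)\in\Delta\mid
\bw\ge\bo,\ \ \bx^\top\bw=0,\ \ \bq^\top\bx\le0\}.
\]
A point $(\bx,0)\in\Delta$ lies in $Z$ exactly when $\bx\in S_\A$ and
$\bq^\top\bx\le0$. Thus $t>0$ everywhere on $Z$ if and only if
\begin{equation}\label{pos}
\bq^\top\bv>0\quad\text{for all }\bv\in S_\A\setminus\{\bo\}.
\end{equation}
Every $\bq\in\mathrm{int}(S_\A^*)$ satisfies \eqref{pos}, because
$\bq-\varepsilon\bv\in S_\A^*$ for small $\varepsilon>0$, and so
$\bq^\top\bv\ge\varepsilon\|\bv\|^2$.

\begin{proposition}\label{core}
Let $\A\in\T$ be copositive and let $\bq$ satisfy \eqref{pos}. Then
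\begin{equation}\label{image}
\SOL(\bq,\A)=\{\bx/t\mid(\bx,t)\in Z\},
\end{equation}
and this set is nonempty and compact.
\end{proposition}

\begin{proof}
We check the hypothesis of Lemma~\ref{kkm}. Let $(\bx,t)\in\Delta$. If $w_i\ge0$ for
some $i$ with $x_i>0$, that index will do. If $\bx=\bo$, then $t=1$ and
$(\bx,t)\in C_{n+1}$. In the remaining case, $\bx\ne\bo$ and $w_i<0$ whenever
$x_i>0$, so copositivity gives
\begin{equation}\label{key}
t^{m-1}\bq^\top\bx\;\le\;\A\bx^m+t^{m-1}\bq^\top\bx\;=\;\bx^\top\bw\;<\;0.
\end{equation}
This forces $t>0$ and $(\bx,t)\in C_{n+1}$. Hence $Z\neq\emptyset$.

By \eqref{pos}, $t>0$ on $Z$. Since $\bw=t^{m-1}\bigl(\A(\bx/t)^{m-1}+\bq\bigr)$,
the continuous map $(\bx,t)\mapsto\bx/t$ sends $Z$ into $\SOL(\bq,\A)$. It is onto,
because a solution $\bu$ has $\bq^\top\bu=-\A\bu^m\le0$, so that
$(\bu,1)/(\be^\top\bu+1)\in Z$. Thus $\SOL(\bq,\A)$ is a continuous image of a
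nonempty compact set.
\end{proof}

We now obtain \cite[Theorem~4.1]{YLH16}. As in \cite{GP92,G17}, its interior part
holds without Assumption~\ref{closed}.

\begin{theorem}\label{main}
Let $\A\in\T$ be copositive.
\begin{itemize}
\item[\rm(i)] For every $\bq\in\mathrm{int}(S_\A^*)$, the set $\SOL(\bq,\A)$ is
nonempty and compact.
\item[\rm(ii)] If Assumption~\ref{closed} holds, then $\TCP(\bq,\A)$ is solvable for
every $\bq\in S_\A^*$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from Proposition~\ref{core}, since interior points satisfy
\eqref{pos}. For (ii), let $\bq\in S_\A^*$. As $S_\A\subseteq\R^n_+$, the vector
$\bq+\varepsilon\be$ satisfies \eqref{pos} for each $\varepsilon>0$, and therefore
lies in $Q(\A)$. This set is closed by Lemma~\ref{union}, Assumption~\ref{closed}
and the equality $T_\emptyset(\A)=\R^n_+$. Hence $\bq\in Q(\A)$.
\end{proof}

The proof is now complete, and the rest of this section comments on its scope. First,
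Assumption~\ref{closed} cannot be deleted from part (ii). Like
\cite[Example~2]{G17}, the following example is built from a skew-symmetric matrix.

\begin{exam}
Let $\A\in\mathcal T_{3,2}$ have $a_{122}=-1$, $a_{212}=1$ and no other nonzero
entries. Then $\A\bx^2=(-x_2^2,\,x_1x_2)^\top$ and $\A\bx^3=0$. So $\A$ is
copositive, $S_\A=\R_+\times\{0\}$, and $\bq=(0,-1)^\top\in S_\A^*$. A solution would
need both $-x_2^2\ge0$ and $x_1x_2\ge1$, which is impossible.
\end{exam}

\begin{remark}
The proof of Proposition~\ref{core} also covers the polynomial version stated in
\cite[Theorem~7.1]{G17}. Let $f$ be a polynomial map of degree $m-1$ with leading
term $\A\bx^{m-1}$, and suppose that $\bx^\top f(\bx)\ge0$ on $\R^n_+$. Take
$\bw(\bx,t):=t^{m-1}(f(\bx/t)+\bq)$, which extends to a polynomial map with
$\bw(\bx,0)=\A\bx^{m-1}$. The inequality $t^{m-1}\bq^\top\bx\le\bx^\top\bw$ holds for
$t>0$, hence on all of $\Delta$, and a solution $\bu$ has
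$\bq^\top\bu=-\bu^\top f(\bu)\le0$. These were the only two uses of copositivity.
\end{remark}

\begin{remark}
Some tool of the strength of Brouwer's theorem is unavoidable, since
Theorem~\ref{main} gives that theorem back. The argument is in the spirit of Uzawa
\cite{U62}. Let $g$ map $\Sigma:=\{\bx\ge\bo\mid\be^\top\bx=1\}$ continuously into
itself. Put $h(\bx):=\bx-g(\bx)$ and $G(\bx):=h(\bx)-(\bx^\top h(\bx))\be$, so that
\[
\bx^\top G(\bx)=0\quad\text{and}\quad g(\bx)^\top G(\bx)=-\|h(\bx)\|^2
\qquad(\bx\in\Sigma).
\]
Given $\varepsilon>0$, Weierstrass approximation, followed by multiplication of the
monomials by powers of $\be^\top\bx$, yields a tensor of some order $m\ge2$ with
$G(\bx)<\A\bx^{m-1}<G(\bx)+\varepsilon\be$ on $\Sigma$. Then $\A\bx^m>0$ on
$\Sigma$, so $\A$ is copositive and $S_\A^*=\R^n$. Rescaling a solution of
$\TCP(-\be,\A)$ gives $\bx\in\Sigma$ with $\A\bx^{m-1}\ge\bo$, whence
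$0\le g(\bx)^\top\A\bx^{m-1}\le\varepsilon-\|h(\bx)\|^2$. As $\varepsilon$ is
arbitrary, $\min_\Sigma\|h\|=0$.
\end{remark}

\section{Stability}\label{stability}

Formula \eqref{image} turns a lower bound for $t$ on $Z$ into an upper bound for the
solutions. This yields \cite[Theorem~4.2]{YLH16} without the closedness hypothesis
imposed there; compare \cite[Theorem~4.3]{H20}.

\begin{theorem}
Let $\bar\A\in\T$ and $\bar\bq\in\mathrm{int}(S_{\bar\A}^*)$. There are
$\varepsilon,c>0$ with the following property. If $\A$ is copositive and
$\|\bq-\bar\bq\|+\|\A-\bar\A\|_F\le\varepsilon$, then $\SOL(\bq,\A)$ is nonempty and
all its elements have norm at most $c$.
\end{theorem}

\begin{proof}
The function
\[
\psi:=\max\{t,\,-w_1,\ldots,-w_n,\ \bx^\top\bw,\ \bq^\top\bx\}\ge0
\]
is continuous in $(\bq,\A,\bx,t)$. It equals $t$ on $Z(\bq,\A)$ and is positive on
the rest of $\Delta$. Since $(\bar\bq,\bar\A)$ satisfies \eqref{pos}, the function
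$\psi(\bar\bq,\bar\A,\cdot)$ is positive on all of $\Delta$. By compactness of
$\Delta$, there are $\varepsilon,\delta>0$ such that $\psi(\bq,\A,\cdot)\ge\delta$ on
$\Delta$ whenever $\|\bq-\bar\bq\|+\|\A-\bar\A\|_F\le\varepsilon$. For such data,
$t\ge\delta$ on $Z(\bq,\A)$, and in particular \eqref{pos} holds. If $\A$ is
copositive, Proposition~\ref{core} gives the assertion with $c=1/\delta$.
\end{proof}

\section{Conclusions}\label{concl}

We have reproved the existence theorem of Yu, Ling and He for copositive TCPs at full
strength. For $\bq\in\mathrm{int}(S_\A^*)$, the solution set is the image under
$(\bx,t)\mapsto\bx/t$ of the intersection of a KKM covering, and the covering
property is the single inequality \eqref{key}. This description replaces the
truncated problems, the passage to the limit and both normalization arguments of the
earlier direct proof. It also bounds the solutions uniformly under small copositive
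perturbations of the data.

\end{document}
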